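# The Exact Tradeoff between Feedback and Degrees of Freedom in Fading Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many degrees of freedom (DoF) a given rate of channel state feedback can buy in the real $K$-user single-antenna interference channel with i.i.d. fading. The gains are independent, have bounded densities, and are bounded away from zero and infinity. The receivers know them, and one encoder that sees all gains broadcasts $\frac{\beta}{2}\log\mathsf{snr}$ bits per channel use to the transmitters. For every $K\ge3$, the sum DoF is the piecewise linear function of $\beta$ through the points $(k(k-2)/2,\,k/2)$, $k=2,\dots,K$, and is constant thereafter. In particular, $D$ DoF cost $\beta\ge 2D(D-1)$, however many users there are. The converse allows arbitrary codes and arbitrary non-causal vector quantizers. It rests on an entropy version of Falconer's projection estimate from fractal geometry, which is uniform in the block length, and on a new inequality for polymatroids. The optimum is attained by ergodic interference alignment in which the transmitters are told only which time slots to pair.

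## I. Introduction

Interference alignment achieves $K/2$ degrees of freedom (DoF) in $K$-user single-antenna interference channels (ICs), both under fading [1] and for almost all constant channel matrices [2]. Wu et al. [3] expressed the DoF of almost all constant ICs through information dimension. Stotz and Bölcskei [4] used fractal geometry to turn this expression into one involving entropies of sums, and they constructed optimal inputs explicitly. Their input alphabets are built from the cross gains, and they observe that such a dependence on the channel cannot be avoided. This leads to a quantitative question: how much must the inputs know about the channel to attain a given number of DoF?

Work on limited feedback has mainly supplied sufficient rates. Thukral and Bölcskei [5] showed, for frequency-selective channels, that a number of feedback bits proportional to $\log\mathsf{snr}$ preserves the DoF of alignment. Multi-antenna versions and achievable tradeoffs were given in [6], [7].

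The closest converse is due to Davoodi and Jafar [8]. If the conditional densities of the gains at receiver $k$ are $O(\mathsf{snr}^{\alpha_k/2})$, they bound the sum DoF by $1+\alpha_2+\dots+\alpha_K$. This bound is linear in the precision and continues to hold when the transmitters cooperate. To our knowledge, the optimal DoF of the $K$-user IC as a function of the feedback rate has not been determined.

*Contributions:* We determine this function, for all $K$ and all feedback rates, under i.i.d. fading with bounded densities supported away from zero and infinity, and with a single feedback encoder. At any given rate it is optimal to time-share between alignment among $p$ users and alignment among $p+1$ users, for a suitable $p$. Additional users are of no help, and the DoF grow only as the square root of the feedback rate. We also find the minimum feedback rate for every DoF tuple in which no user exceeds $1/2$.

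The main work is the converse, which has two ingredients. The first is a projection theorem, which says that information about the interferers that is lost in their superposition must be paid for in feedback, unless it is lost in digits that the interference fills completely. Its proof adapts the Fourier method of Falconer [9], in the high–low form used by Guth, Solomon, and Wang [10]. The second is a polymatroid inequality that combines the resulting constraints at all receivers.

The matching scheme is a version of the ergodic alignment of Nazer et al. [11]. Feeding back time indices in that setting was considered by Kang and Choi [12] for delayed feedback.

*Notation:* Logarithms are to base 2, and $[K]=\{1,\dots,K\}$. We write $H$ for entropy and $I$ for mutual information, and we set $L=\lceil\frac12\log\mathsf{snr}\rceil$, which is assumed large. The letter $C$ and the $O(\cdot)$ notation stand for constants that depend only on $K$ and the fading law, and never on the block length $n$. We write $A\lesssim B$ for $A\le B+O(n\sqrt L\log L)$.

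*Outline of the paper:* Section II describes the model, and Section III states the main result. Section IV collects elementary tools. Section V explains the converse and states its two ingredients. The main result is proved in Section VI, and the ingredients in Sections VII and VIII. Section IX gives a consequence for constant channels.

## II. System model

Let $K\ge3$. In slot $t=1,\dots,n$, receiver $i$ observes
$$Y_i(t)=\sqrt{\mathsf{snr}}\sum_{j=1}^K h_{ij}(t)X_j(t)+Z_i(t).$$
All quantities are real, and the noise is i.i.d. standard Gaussian. The gains are independent across $i,j,t$. Each $h_{ij}(t)$ has a bounded density that does not depend on $t$ and vanishes outside $\{h:1/\Delta\le|h|\le\Delta\}$, for some $\Delta>1$. The collection $\mathbf H$ of all gains in the block is known to the receivers.

A feedback encoder of rate $\beta$ is an arbitrary measurable function $F=F(\mathbf H)$ taking at most $\mathsf{snr}^{n\beta/2}$ values. All transmitters learn $F$ before the block begins. Transmitter $j$ maps $F$ and its message $W_j$, of rate $R_j$, to a codeword with $\frac1n\sum_tX_j(t)^2\le1$. The messages are uniform, and the messages, gains, and noise are independent.

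A rate tuple is achievable if the average error probability can be made to vanish as $n\to\infty$. With $\overline C(\beta;\mathsf{snr})$ denoting the sum capacity, define
$$\mathsf{DoF}(\beta)=\limsup_{\mathsf{snr}\to\infty}\frac{\overline C(\beta;\mathsf{snr})}{\frac12\log\mathsf{snr}}.$$
A DoF tuple $(d_1,\dots,d_K)$ is achievable if there are achievable rate tuples with $R_k/L\to d_k$ for all $k$.

## III. The exact tradeoff

Define $B:[0,K/2]\to[0,\infty)$ by $B(D)=0$ for $D\le1$ and
$$B(D)=(2p-1)D-\frac{p(p+1)}2\qquad\text{for }\ \frac p2\le D\le\frac{p+1}2,\quad p=2,\dots,K-1.$$
Thus $B$ interpolates linearly between the values $B(k/2)=k(k-2)/2$, $k=2,\dots,K$.

**Theorem 1.** *In the model of Section II, the following hold for every $K\ge3$ and $\beta\ge0$.*

*(a) The sum DoF equals the largest $D\le K/2$ with $B(D)\le\beta$, that is,*
$$\mathsf{DoF}(\beta)=\min\left\{\frac K2,\ \min_{2\le p\le K-1}\frac{2\beta+p(p+1)}{4p-2}\right\}.$$

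*(b) A tuple with $0\le d_k\le1/2$ for all $k$ is achievable if and only if $\beta\ge B(d_1+\dots+d_K)$.*

*Proof:* See Section VI.

The first corner points are as follows. They do not depend on $K$, provided that $K\ge2D$.

| Sum DoF $D$ | 1 | 3/2 | 2 | 5/2 | 3 |
|---|---|---|---|---|---|
| Minimum $\beta$ | 0 | 3/2 | 4 | 15/2 | 12 |

For $D\ge1$ we have $2D(D-1)\le B(D)\le2D(D-1)+\frac18$. Hence
$$\mathsf{DoF}(\beta)\le\frac{1+\sqrt{1+2\beta}}2\qquad\text{for all }K.$$

*Remark 1.* Although the converse permits non-causal feedback, the optimal scheme is causal. Its feedback in slot $t$ depends only on the gains up to slot $t$, and $\beta$ is its average rate.

*Remark 2.* Suppose instead that each receiver must describe its own gains separately, and that $\beta$ is the total rate. The converse still applies. Section VI-A shows that twice the rate in Theorem 1 then suffices, so the minimum rate is determined within a factor of two. We do not know its exact value in that model.

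## IV. Preparatory material

### A. Quantization with slot-dependent resolution

A *profile* is a vector $s\in\{0,\dots,L\}^n$. Profiles are ordered coordinatewise, and $|s|=\sum_ts(t)$. The constant profile is denoted by $L$. For $x\in\mathbb R^n$ put
$$[x]_s=\big(\lfloor2^{s(t)}x(t)\rfloor\big)_{t=1}^n.$$
The level sets of this map are the *$s$-boxes*. For a tuple of vectors, the map is applied to each vector.

We use the following facts without further comment.

- If $s\le u$, then $[x]_u$ determines $[x]_s$, and each $s$-box consists of $2^{|u|-|s|}$ $u$-boxes.
- Given the gains and the $[x_j]_s$, a combination $[\sum_jh_jx_j]_s$ has at most $C^n$ possible values.
- The gains are bounded below. Hence, given the gains and all inputs other than $x_j$, each of $[x_j]_s$ and the quantized combination leaves at most $C^n$ possibilities for the other.
- A random profile has entropy $O(n\log L)$. Conditioning on it changes entropies and mutual informations by at most this amount.

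### B. Polymatroids

A *polymatroid* is a monotone submodular set function $\rho$ with $\rho(\emptyset)=0$. Joint entropy is the standard example. For any set function write $\rho(\mathcal B|\mathcal A)=\rho(\mathcal A\cup\mathcal B)-\rho(\mathcal A)$. For polymatroids, enlarging $\mathcal A$ does not increase this quantity. The chain rule then gives the following form of Shearer's inequality (see [13]).

**Lemma 1.** *Let $\rho$ be a polymatroid and let $\mathcal K_1,\mathcal K_2,\dots$ be finitely many subsets of an ordered set $\mathcal B$. If $S\in\mathcal B$ lies in $N(S)$ of them, then*
$$\sum_k\rho(\mathcal K_k|\mathcal A)\ge\sum_{S\in\mathcal B}N(S)\,\rho\big(\{S\}\,\big|\,\mathcal A\cup\{S'\in\mathcal B:S'<S\}\big).$$

We also use summation by parts in the following form. If $\sum_{m\le r}a_m\le\sum_{m\le r}b_m$ for all $r$, then $\sum_m\lambda_ma_m\le\sum_m\lambda_mb_m$ for all nonnegative nonincreasing weights $\lambda_m$.

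## V. The cornerstones of the proof of Theorem 1

We begin informally. View the output in each slot as $L$ binary digits. A receiver gains nothing from digits in which the interference is already uniformly distributed. Say that it *listens* to the remaining digits. On these digits the interference is sparse at every scale, and such sparseness costs feedback.

Suppose that every digit position has $m$ listeners and carries $D$ bits of input entropy. Each listener sees at most one bit, so it should need $D-1$ bits of feedback for that position. If the interference at a receiver is as large as its desired signal, each listener obtains at most half a bit, so $m\ge2D$. Together these statements suggest $\beta\ge2D(D-1)$.

The first statement is made precise as follows. For $g,x\in\mathbb R^{(K-1)\times n}$, let $\pi_gx\in\mathbb R^n$ have coordinates $\sum_jg_j(t)x_j(t)$.

**Theorem 2.** *Let $X\in[0,1)^{(K-1)\times n}$ and $G\in[-\Delta,\Delta]^{(K-1)\times n}$ be conditionally independent given a finite-valued $F$. Assume that $G$ has a density bounded by $C^n$, and put $V=\pi_GX$. Then there is a random profile $U$, a function of $(X,G,F)$, such that*
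$$H([V]_U|U,G,F)+nL-\mathbb E|U|\ \lesssim\ H([V]_L|G,F),\tag{1}$$
$$H([X]_U|U,G,F)\ \lesssim\ H([V]_U|U,G,F)+I(G;F).\tag{2}$$

*Proof:* See Section VII.

Inequality (1) says that the digits beyond $U$ are filled by interference. Inequality (2) bounds the information lost in the digits up to $U$.

The informal argument has two further gaps. The number of listeners can vary from position to position. Moreover, a transmitter can repeat symbols in positions that its own receiver ignores, in order to help alignment elsewhere. The next result deals with both.

Let $\mathcal M$ be the family of nonempty subsets of $[K]$. Its elements are the possible sets of listeners. Let $\mathcal U_k=\{S\in\mathcal M:k\in S\}$.

**Theorem 3.** *Let $\rho_1,\dots,\rho_K$ be polymatroids and $\nu_1,\dots,\nu_K$ real set functions on the ground set $\mathcal M$. Let $\omega$ be a nonnegative measure on $\mathcal M$ of total mass at most one, and let $d_k,\beta_k\ge0$. Suppose that, for every $k$,*

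- *(P0) $\rho_k(\mathcal U_k)=\rho_k(\mathcal M)=d_k$;*
- *(P1) $\sum_{j\ne k}\rho_j(\mathcal U_k|\mathcal A)\le\nu_k(\mathcal U_k|\mathcal A)+\beta_k$ for all $\mathcal A\subseteq\mathcal U_k$;*
- *(P2) $\rho_k(\mathcal U_k|\mathcal A)+\nu_k(\mathcal U_k|\mathcal A)\le\omega(\mathcal U_k\setminus\mathcal A)$ for all $\mathcal A\subseteq\mathcal U_k$;*
- *(P3) $\rho_j(\mathcal B|\mathcal A)\le\nu_k(\mathcal B|\mathcal A)$ for all $j\ne k$ and $\mathcal A\subseteq\mathcal B\subseteq\mathcal M$.*

*Then, for every integer $p\ge2$,*
$$(2p-1)\sum_kd_k\le\sum_k\beta_k+\frac{p(p+1)}2.$$

*Proof:* See Section VIII.

## VI. Proof of Theorem 1

### A. Achievability

We first show that any $k\ge3$ users can each achieve $1/2$ DoF with $\beta=k(k-2)/2$. The other users remain silent.

For each active receiver $i$, fix an active index $i'\ne i$. The ratios $h_{ij}(t)/h_{ii'}(t)$, with $i,j$ active and $j\notin\{i,i'\}$, form a point of $[-\Delta^2,\Delta^2]^{k(k-2)}$. Partition this set into $N\le\frac14\mathsf{snr}^{k(k-2)/2}$ cubes of side $O(\mathsf{snr}^{-1/2})$.

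The encoder keeps a list of waiting slots. If no waiting slot lies in the same cube as the current slot, it declares the current slot *fresh* and appends it to the list. Otherwise it pairs the two slots, announces the position of the waiting slot in the list, and deletes that slot from the list. The list never has more than $N$ entries, and the transmitters can maintain it from the feedback alone.

The feedback consists of $n$ flags and at most $n/2$ list positions. It therefore takes at most
$$2^nN^{n/2}\le\mathsf{snr}^{nk(k-2)/4}$$
values, as required.

Each transmitter sends a new symbol in a fresh slot and repeats it in the partner slot. The symbols are the multiples of $L^2/\sqrt{\mathsf{snr}}$ in $[-1,1]$, so each carries $L-O(\log L)$ bits. For a pair $(t_1,t_2)$, receiver $i$ computes
$$\frac{Y_i(t_2)}{h_{ii'}(t_2)}-\frac{Y_i(t_1)}{h_{ii'}(t_1)}=\sqrt{\mathsf{snr}}\,\Gamma X_i+O(1)+\widetilde Z,\qquad \Gamma=\frac{h_{ii}(t_2)}{h_{ii'}(t_2)}-\frac{h_{ii}(t_1)}{h_{ii'}(t_1)}.$$
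Here $\widetilde Z$ is Gaussian with bounded variance. Rounding recovers $X_i$ unless $|\Gamma|<1/L$ or $|\widetilde Z|>L/4$. The pairing depends only on the cross gains. Given those gains, these failure events are independent across pairs and have probability $O(1/L)$.

At least $n/2$ slots are fresh, and at most $N$ of them remain unpaired. Use an outer code of length $\lfloor n/2\rfloor$ that corrects a fraction $L^{-1/2}$ of symbol errors. By the Gilbert–Varshamov bound, it can carry $L-o(L)$ bits per symbol. The error probability vanishes as $n\to\infty$, and each active user obtains $1/2$ DoF.

For $k=2$, time division achieves the same without feedback. For Remark 2, each active receiver can instead broadcast its $k-2$ quantized ratios in every slot and let the transmitters form the pairs. This requires $\beta=k(k-2)$.

Now let $0\le d_k\le1/2$ and $D=\sum_kd_k$. If $D\le1$, use time division. Otherwise choose $p$ with $p\le2D\le p+1$. Place half-open intervals of lengths $2d_1,\dots,2d_K$ consecutively on the line. Activate the users whose intervals meet $\theta+\mathbb Z$, where $\theta$ is uniform on $[0,1)$. User $k$ is active with probability $2d_k$, and the number of active users is $p$ or $p+1$, with mean $2D$.

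Time-sharing according to this distribution achieves $(d_1,\dots,d_K)$ at feedback rate $B(D)$. This proves achievability in (b). Taking $d_k=D/K$ proves it in (a).

### B. Converse

Consider a sequence of codes with $\mathsf{snr}\to\infty$ and error probability at most $1/L$. The block lengths are arbitrary. We construct a system satisfying (P0)–(P3).

*Step 1: Removing noise and integer parts.* Write $X_j=\lfloor X_j\rfloor+\bar X_j$, with $\bar X_j\in[0,1)^n$. With products taken slot by slot, put
$$V_k=\sum_{j\ne k}h_{kj}\bar X_j,\qquad \bar Y_k=h_{kk}\bar X_k+V_k.$$
The power constraint gives $H(\lfloor X_j\rfloor)=O(n)$. The gains, all integer parts, and $[\bar Y_k]_L$ together determine $Y_k-Z_k$ to within distance one in each slot. Given these variables, $Y_k$ carries at most $n/2$ further bits about the messages. Fano's inequality yields
$$H(W_k|[\bar Y_k]_L,\mathbf H)\le O(n)+nR_k/L.$$
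Since $H([\bar Y_k]_L)\le nL+O(n)$, it follows that $R_k=O(L)$ and that the right-hand side is $O(n)$. Given $\mathbf H$, the variables $W_k$ and $V_k$ are independent. Therefore
$$nR_k+H([V_k]_L|\mathbf H)\ \lesssim\ H([\bar Y_k]_L|\mathbf H).\tag{3}$$

*Step 2: The set functions.* Let $G_k$ collect the cross gains at receiver $k$. The $G_k$ are independent, so
$$\sum_kI(G_k;F)\le H(F)\le n\beta L.\tag{4}$$
Apply Theorem 2 to $(\bar X_j)_{j\ne k}$, $G_k$, and $F$, and call the resulting profile $U_k$. Given $(G_k,F)$, the inputs are independent of $\mathbf H$. We may thus replace the conditioning on $(G_k,F)$ in (1) and (2) by conditioning on $\mathbf H$.

Put $\mathbf U=(U_1,\dots,U_K)$. For $\mathcal A\subseteq\mathcal M$ define the random profile
$$s_{\mathcal A}=\max_{S\in\mathcal A}\ \min_{k\in S}U_k,\qquad s_\emptyset=0.$$
In particular, $s_{\mathcal U_k}=U_k$. Set
$$\rho_j(\mathcal A)=H([\bar X_j]_{s_{\mathcal A}}|\mathbf H,\mathbf U),\qquad \nu_k(\mathcal A)=H([V_k]_{s_{\mathcal A}}|\mathbf H,\mathbf U).$$
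The function $\rho_j$ is a polymatroid, because it is the conditional joint entropy of the variables $[\bar X_j]_{s_{\{S\}}}$, $S\in\mathcal A$.

Let $\omega(S)$ be the expected number of positions $(t,\ell)\in[n]\times[L]$ with $\{k:U_k(t)\ge\ell\}=S$. Then $\omega(\mathcal M)\le nL$, and
$$\mathbb E|U_k|-\mathbb E|s_{\mathcal A}|\le\omega(\mathcal U_k\setminus\mathcal A)\qquad\text{for }\mathcal A\subseteq\mathcal U_k.\tag{5}$$
Indeed, a position whose set of listeners lies in $\mathcal A$ satisfies $s_{\mathcal A}(t)\ge\ell$.

The inputs are independent given $\mathbf H$. Hence, for each $j$,
$$I\big(\bar X_j;(\bar X_i)_{i\ne j}\,\big|\,\mathbf H,\mathbf U\big)\le H(\mathbf U)\lesssim0.\tag{6}$$

*Step 3: The constraints.* By (2) and (6),
$$\sum_{j\ne k}\rho_j(\mathcal U_k)\lesssim\nu_k(\mathcal U_k)+I(G_k;F).$$
Also $\nu_k(\mathcal A)\lesssim\sum_{j\ne k}\rho_j(\mathcal A)$. Adding these gives (P1), with $\beta_k=I(G_k;F)$, up to the error in $\lesssim$.

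For $\mathcal A\subseteq\mathcal U_k$, first describe $\bar Y_k$ at resolution $s_{\mathcal A}$ and then describe its remaining digits. This gives
$$H([\bar Y_k]_L|\mathbf H)\lesssim\rho_k(\mathcal A)+\nu_k(\mathcal A)+nL-\mathbb E|s_{\mathcal A}|.$$
Combining this with (1), (3), and (5), we obtain
$$nR_k-\rho_k(\mathcal A)+\nu_k(\mathcal U_k|\mathcal A)\lesssim\omega(\mathcal U_k\setminus\mathcal A).\tag{7}$$
We have $\rho_k(\mathcal U_k)\le\rho_k(\mathcal M)\le nR_k$. Thus (7) gives (P2), and its case $\mathcal A=\mathcal U_k$ gives (P0) with $d_k=nR_k$, again up to the error in $\lesssim$.

Finally, let $j\ne k$ and $\mathcal A\subseteq\mathcal B$, and put $\widetilde X=(\bar X_i)_{i\ne j,k}$. Then
$$\begin{aligned}
\nu_k(\mathcal B|\mathcal A)&\ge H\big([V_k]_{s_{\mathcal B}}\,\big|\,[V_k]_{s_{\mathcal A}},[\bar X_j]_{s_{\mathcal A}},\widetilde X,\mathbf H,\mathbf U\big)\\
&\gtrsim H\big([\bar X_j]_{s_{\mathcal B}}\,\big|\,[\bar X_j]_{s_{\mathcal A}},\widetilde X,\mathbf H,\mathbf U\big)\ \gtrsim\ \rho_j(\mathcal B|\mathcal A),
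\end{aligned}$$
where the last step uses (6). This is (P3). It is a quantized relative of the Kaimanovich–Vershik inequality for sums of independent variables [14].

*Step 4: Passing to the limit.* Divide all these quantities by $nL$. They are bounded, and their number depends only on $K$. Along a subsequence they therefore converge, and the limits satisfy (P0)–(P3) exactly, with $d_k=\lim R_k/L$. By (4), $\sum_k\beta_k\le\beta$.

Put $D=\sum_kd_k$. Theorem 3 gives
$$\beta\ge(2p-1)D-\frac{p(p+1)}2\qquad\text{for all }p\ge2.$$
For $j\ne k$ we also have $H([V_k]_L|\mathbf H)\ge\nu_k(\mathcal M)\gtrsim\rho_j(\mathcal M)\gtrsim nR_j$. Hence (3) gives $d_j+d_k\le1$, which implies the familiar bound $D\le K/2$ [1]. Thus $\beta\ge B(D)$, which proves the converse in both (a) and (b). ∎

## VII. Proof of Theorem 2

Put $\eta=L^{-1/2}$. Let $P_s(v)$ be the conditional probability, given $(G,F)$, that $V$ lies in the $s$-box containing $v$. Let $Q_s(x)$ be the conditional probability, given $F$, that $X$ lies in the $s$-box containing $x$. With a fixed rule for ties, define
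$$U=\arg\max_s\ 2^{(1-\eta)|s|}P_s(V).\tag{8}$$

*Step 1: Reduction to a tail bound.* Gibbs' inequality gives
$$H([V]_U|U,G,F)\le-\mathbb E\log P_U(V),\qquad H([X]_U|U,G,F)\le-\mathbb E\log Q_U(X).$$
Comparing $U$ with the profile $L$ in (8) gives
$$-\log P_L(V)\ge-\log P_U(V)+(1-\eta)(nL-|U|).$$
Taking expectations proves (1).

The conditional probability of a value of $(U,[V]_U)$ is at most the corresponding $P_U(V)$. Hence
$$-\mathbb E\log P_U(V)\le H([V]_U|U,G,F)+H(U).$$
For (2), it therefore suffices to prove
$$\mathbb E\Lambda\lesssim I(G;F),\qquad\text{where }\Lambda=\log\frac{P_U(V)}{Q_U(X)}.\tag{9}$$

Let $r$ be the density of the conditional law of $G$ given $F$ with respect to the law of $G$. Then $\mathbb E\log r(G)=I(G;F)$. Since $z\log(1/z)<1$ on $(0,1)$, we have $\mathbb E(\log r(G))^+\le I(G;F)+1$.

Put $T=C_1n\sqrt L\log L$, with $C_1$ a sufficiently large constant. We will show that the event
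$$\mathcal E=\{\Lambda>\log r(G)+T+1\}$$
has probability $O(1/L)$.

This implies (9). Indeed, $\Lambda\le-\log Q_L(X)$, and $-\log Q_L(X)$ exceeds $(K-1)nL+y$ with probability at most $2^{-y}$. The contribution of $\mathcal E$ to $\mathbb E\Lambda$ is therefore at most $(K-1)nL\,\mathbb P(\mathcal E)+2=O(n)$.

*Step 2: Sparse sets.* Fix the value of $F$. Except on an event of probability $O(1/L)$, both $P_L(V)$ and $Q_L(X)$ exceed $2^{-2KnL}$. In that case there are integers $0\le a,b\le2KnL$ with
$$2^{-a-1}<P_U(V)\le2^{-a},\qquad2^{-b-1}<Q_U(X)\le2^{-b}.$$
On $\mathcal E$ we then have $r(G)\le2^{b-a-T}$. Fix $a$, $b$, and the value $u$ of $U$.

For a gain array $g$, let $\mathcal G_g$ be the union of those $u$-boxes on which $2^{-a-1}<P_u\le2^{-a}$ and
$$P_s\le2^{(1-\eta)(|u|-|s|)}P_u\qquad\text{for all }s\le u.$$
By (8), on the event under consideration we have $V\in\mathcal G_G$. Counting boxes shows that
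$$\operatorname{vol}(\mathcal G_g)\le2^{a+1-|u|},\qquad\frac{\operatorname{vol}(\mathcal G_g\cap J)}{\operatorname{vol}(J)}\le2^{1-\eta(|u|-|s|)}\tag{10}$$
for every $s\le u$ and every $s$-box $J$. For the second bound, note that if $J$ meets $\mathcal G_g$, its probability is at most $2^{(1-\eta)(|u|-|s|)-a}$, while each $u$-box of $\mathcal G_g$ has probability greater than $2^{-a-1}$.

Let $\mu$ be the conditional law of $X$ restricted to $\{Q_u\le2^{-b}\}$. Let $\sigma$ be the conditional law of $G$ restricted to $\{r\le2^{b-a-T}\}$. Both have mass at most one, and $\sigma$ has Lebesgue density at most $C^n2^{b-a-T}$. By conditional independence, the part of $\mathcal E$ with parameters $(u,a,b)$ has probability at most
$$\iint\mathbf 1_{\mathcal G_g}(\pi_gx)\,d\mu(x)\,d\sigma(g).\tag{11}$$

*Step 3: Frequency decomposition.* We use the Fourier kernel $e^{-2\pi i\xi y}$. Let
$$\phi(y)=\frac1{2\Delta}\left(\frac{\sin(\pi y/2\Delta)}{\pi y/2\Delta}\right)^2.$$
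This probability density is bounded below on $[-\Delta,\Delta]$. Its Fourier transform is even, takes values in $[0,1]$, and vanishes outside $[-1,1]$. With $\phi_u(y)=\prod_t2^{u(t)}\phi(2^{u(t)}y(t))$, we have
$$\mathbf 1_{\mathcal G_g}\le C^n\,\phi_u*\mathbf 1_{\mathcal G_g}.$$

Choose a smooth even $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_0=\chi$ and $\chi_\ell(\xi)=\chi(2^{-\ell}\xi)-\chi(2^{1-\ell}\xi)$ for $\ell\ge1$. The product $\chi_s(\xi)=\prod_t\chi_{s(t)}(\xi_t)$ is supported in
$$\Xi_s=\big\{\xi:\ |\xi_t|\le2^{s(t)+1}\text{ for all }t,\quad|\xi_t|\ge2^{s(t)-1}\text{ whenever }s(t)\ge1\big\}.$$
On the support of $\widehat\phi_u$ we have $\sum_{s\le u}\chi_s=1$. Define $f_{g,s}$ by $\widehat f_{g,s}=\chi_s\,\widehat\phi_u\,\widehat{\mathbf 1}_{\mathcal G_g}$. Then (11) is at most $C^n\sum_{s\le u}|A_s|$, where
$$A_s=\iint f_{g,s}(\pi_gx)\,d\mu(x)\,d\sigma(g).$$
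We bound $A_s$ in two ways. Write $\delta=|u|-|s|$.

First, the inverse Fourier transform of $\chi_s$ is bounded in absolute value by $C^n\prod_t2^{s(t)}(1+2^{s(t)}|y(t)|)^{-2}$. Sum this bound over $s$-boxes and use the second part of (10). Convolution with $\phi_u$ does not increase the supremum norm, so
$$|A_s|\le\sup_g\|f_{g,s}\|_\infty\le C^n2^{-\eta\delta}.\tag{12}$$

Second, the first part of (10) gives $\|f_{g,s}\|_2^2\le2^{a+1-|u|}$. Put $\widetilde\mu(\xi,g)=\int e^{2\pi i\langle\xi,\pi_gx\rangle}d\mu(x)$. Fourier inversion, Cauchy–Schwarz, and the density bound for $\sigma$ give
$$|A_s|^2\le C^n2^{b-T-|u|}\int\prod_{j,t}\phi(g_j(t))\int_{\Xi_s}|\widetilde\mu(\xi,g)|^2\,d\xi\,dg.$$
After expanding the square and integrating over $g$, the integral becomes
$$\iint\int_{\Xi_s}\prod_{j,t}\widehat\phi\big(\xi_t(x_j(t)-x'_j(t))\big)\,d\xi\,d\mu(x)\,d\mu(x').$$
The integrand lies in $[0,1]$. It vanishes unless $|x_j(t)-x'_j(t)|\le2^{1-s(t)}$ for all $j,t$; when $s(t)=0$, this condition holds automatically.

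For fixed $x$, the admissible $x'$ lie in at most $C^n2^{(K-1)\delta}$ $u$-boxes, each of $\mu$-mass at most $2^{-b}$. Also $\operatorname{vol}(\Xi_s)\le4^n2^{|s|}$. Therefore
$$|A_s|^2\le C^n2^{-T+(K-2)\delta}.\tag{13}$$

*Step 4: Summation.* Use (12) when $\delta\ge T/(2K)$ and (13) otherwise. In both cases $|A_s|\le C^n2^{-\eta T/(2K)}$. Summing over $u,s,a,b$ and averaging over $F$ gives
$$\mathbb P(\mathcal E)\le O(1/L)+(L+1)^{2n}(2KnL+1)^2C^n2^{-\eta T/(2K)}.$$
Since $\eta T=C_1n\log L$, this is $O(1/L)$, uniformly in $n$, once $C_1$ is large enough. ∎

## VIII. Proof of Theorem 3

Let $\mathcal T_m=\{S\in\mathcal M:|S|\ge m\}$, so that $\mathcal T_1=\mathcal M$ and $\mathcal T_{K+1}=\emptyset$. For $m\in[K]$ define
$$\begin{aligned}
x_j(m)&=\sum_{k\ne j}\rho_j(\mathcal U_k\cap\mathcal T_m\,|\,\mathcal U_k\cap\mathcal T_{m+1}),&
y_j(m)&=\rho_j(\mathcal U_j\cap\mathcal T_m\,|\,\mathcal U_j\cap\mathcal T_{m+1}),\\
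v(m)&=\sum_k\nu_k(\mathcal U_k\cap\mathcal T_m\,|\,\mathcal U_k\cap\mathcal T_{m+1}),&
z_j(m)&=\rho_j(\mathcal T_m\,|\,\mathcal T_{m+1}).
\end{aligned}$$
By (P3), $v(m)\ge0$. A set of size $m$ belongs to at least $m-1$ of the families $\mathcal U_k$ with $k\ne j$. Submodularity and Lemma 1 thus give
$$x_j(m)\ge(m-1)z_j(m).\tag{14}$$

### A. A coupling of two decompositions

Both $y_j$ and $z_j$ decompose $d_j$. The first uses only positions to which receiver $j$ listens, and the second uses all positions. To compare them, define, for $0\le r\le K$ and $i,m\in[K]$,
$$y_j^r(i)=\rho_j\big(\mathcal U_j\cap\mathcal T_i\,\big|\,(\mathcal U_j\cap\mathcal T_{i+1})\cup\mathcal T_{r+1}\big),\qquad w_j(m,i)=y_j^m(i)-y_j^{m-1}(i).$$
The quantity $y_j^r(i)$ is nondecreasing in $r$, vanishes for $r<i$, and equals $y_j(i)$ for $r=K$. By (P0), $\sum_iy_j^r(i)=d_j-\rho_j(\mathcal T_{r+1})$. Consequently $w_j\ge0$, $w_j(m,i)=0$ for $m<i$, and
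$$\sum_iw_j(m,i)=z_j(m),\qquad\sum_mw_j(m,i)=y_j(i),\qquad\sum_{m,i}w_j(m,i)=d_j.\tag{15}$$

### B. A lower bound on the interference

**Lemma 2.** *For $2\le a\le b\le K$,*
$$\sum_{m=a}^bv(m)\ge\sum_j\sum_{m=a}^b\left[z_j(m)-\frac{x_j(m)}m+\sum_{i=a}^m\frac{i-1}m\,w_j(m,i)\right].$$

*Proof:* Put $\mathcal A=\mathcal T_{b+1}$ and $\mathcal B=\mathcal T_a\setminus\mathcal A$. Order the users uniformly at random. For $j\ne k$, let $\mathcal P_{jk}$ be the union of the $\mathcal U_i$ over users $i\ne k$ that precede $j$.

Fix $k$. Start from $\mathcal U_k\cap\mathcal A$ and add the families $\mathcal U_k\cap\mathcal U_j\cap\mathcal B$, $j\ne k$, in the chosen order. Since $a\ge2$, the process ends at $\mathcal U_k\cap\mathcal T_a$. Apply (P3) at each step, sum over $k$, and take expectations:
$$\sum_{m=a}^bv(m)\ge\sum_j\sum_{k\ne j}\mathbb E\,\rho_j\big(\mathcal U_k\cap\mathcal U_j\cap\mathcal B\,\big|\,\mathcal U_k\cap(\mathcal A\cup(\mathcal B\cap\mathcal P_{jk}))\big).\tag{16}$$
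Interchanging $j$ and $k$ in the ordering shows that $\mathcal P_{jk}$ and $\mathcal P_{kj}$ have the same distribution. We may therefore replace $\mathcal P_{jk}$ by $\mathcal P_{kj}$ in (16).

Now fix $j$, write $\rho=\rho_j$, and put
$$\mathcal K_k=\mathcal U_k\cap\mathcal B,\qquad\mathcal J_k=\mathcal K_k\cap\mathcal U_j,\qquad\mathcal C_k=\mathcal U_k\cap(\mathcal A\cup(\mathcal B\cap\mathcal P_{kj})).$$
The summand in (16) is the expectation of
$$\rho(\mathcal J_k|\mathcal C_k)=\rho(\mathcal K_k|\mathcal C_k)-\rho(\mathcal K_k|\mathcal J_k\cup\mathcal C_k).\tag{17}$$

The families $\mathcal K_k$, $k\ne j$, cover $\mathcal B$. For every ordering, submodularity and the chain rule give
$$\sum_{k\ne j}\rho(\mathcal K_k|\mathcal C_k)\ge\sum_{k\ne j}\rho\big(\mathcal K_k\,\big|\,\mathcal A\cup(\mathcal B\cap\mathcal P_{kj})\big)=\rho(\mathcal B|\mathcal A)=\sum_{m=a}^bz_j(m).\tag{18}$$

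For the second term in (17), list the sets $S\in\mathcal K_k\setminus\mathcal U_j$ in a fixed order of nonincreasing size. Let $e_k(S)$ be the $\rho$-increment of $S$ given $\mathcal J_k$, $\mathcal U_k\cap\mathcal A$, and the earlier sets in this list. Then
$$\rho(\mathcal K_k|\mathcal J_k\cup\mathcal C_k)\le\sum_{S\notin\mathcal P_{kj}}e_k(S).$$
Such a set $S$ contains $k$ but not $j$. It lies outside $\mathcal P_{kj}$ exactly when $k$ is its first member, which has probability $1/|S|$. With $e(m)=\sum_{k\ne j}\sum_{|S|=m}e_k(S)$, we obtain
$$\sum_{k\ne j}\mathbb E\,\rho(\mathcal K_k|\mathcal J_k\cup\mathcal C_k)\le\sum_{m=a}^b\frac{e(m)}m.\tag{19}$$

For $a\le r\le b$, the chain rule gives
$$\begin{aligned}
\sum_{m=a}^re(m)&=\sum_{k\ne j}\rho\big(\mathcal U_k\cap\mathcal T_a\,\big|\,\mathcal J_k\cup(\mathcal U_k\cap\mathcal T_{r+1})\big)\\
&=\sum_{m=a}^rx_j(m)-\sum_{k\ne j}\rho(\mathcal J_k\,|\,\mathcal U_k\cap\mathcal T_{r+1}).
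\end{aligned}$$
A set of size $i$ in $\mathcal U_j\cap\mathcal B$ lies in exactly $i-1$ of the $\mathcal J_k$. Enlarge the conditioning to $\mathcal T_{r+1}$ and apply Lemma 1, ordering by nonincreasing size. The last sum is then at least $\sum_{i=a}^r(i-1)y_j^r(i)$. Hence
$$\sum_{m=a}^re(m)\le\sum_{m=a}^r\left[x_j(m)-\sum_{i=a}^m(i-1)w_j(m,i)\right].$$
Sum by parts with the weights $1/m$ and insert the result in (19). Together with (16)–(18), this proves the lemma. ∎

### C. Choosing the weights

Put $c=p(p+1)/2$, so that $c\ge2p-1$ and $2c\ge p^2$. Define
$$\lambda(m)=\min\{1,c/m\},\qquad\gamma(m)=2p-m-\frac cm,\qquad g(m)=\max\{\gamma(m),0\}.$$
We have $g(1)=0$, and for every positive integer $m$,
$$g(m)\le\frac cm-\lambda(m),\qquad g(m)\le m\lambda(m).\tag{20}$$
Both bounds are trivial if $g(m)=0$. Otherwise $m\le2p-1\le c$, so $\lambda(m)=1$. The first bound is then equivalent to $(m-p)(m-p-1)\ge0$. The second follows from $2m+c/m\ge2\sqrt{2c}\ge2p$.

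Write $\beta=\sum_k\beta_k$. Apply (P1) and (P2) with $\mathcal A=\mathcal U_k\cap\mathcal T_{r+1}$ and sum over $k$. For every $r\in[K]$, this gives
$$\sum_{m\le r}\Big[\sum_jx_j(m)-v(m)\Big]\le\beta,\qquad\sum_{m\le r}\Big[\sum_jy_j(m)+v(m)\Big]\le\sum_{|S|\le r}|S|\,\omega(S).$$
Sum by parts, with weights $\lambda(m)$ in the first family of inequalities and $c/m$ in the second. Adding the results and using (20) gives
$$\beta+c\ge\sum_{j,m}\Big[\lambda(m)x_j(m)+\frac cm\,y_j(m)\Big]+\sum_mg(m)v(m).\tag{21}$$

The function $\gamma$ is concave. For $\theta>0$, the set $\{m\in[K]:g(m)>\theta\}$ is therefore empty or an interval not containing $1$. Apply Lemma 2 to these intervals and integrate over $\theta$. With $g_*(m,i)=\min\{g(m),g(i)\}$, we get
$$\sum_mg(m)v(m)\ge\sum_{j,m}\left[g(m)z_j(m)-\frac{g(m)}m\,x_j(m)+\sum_{i\le m}g_*(m,i)\frac{i-1}m\,w_j(m,i)\right].$$

Insert this in (21). The coefficient $\lambda(m)-g(m)/m$ of $x_j(m)$ is nonnegative by (20), so we may apply (14). Then express $y_j$ and $z_j$ through (15) and use $g(m)\ge g_*(m,i)$. The result is
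$$\beta+c\ge\sum_j\sum_{i\le m}\kappa(m,i)\,w_j(m,i),\qquad\kappa(m,i)=(m-1)\lambda(m)+\frac ci+\frac im\,g_*(m,i).$$
By (15), it remains to check that $\kappa(m,i)\ge2p-1$ whenever $i\le m$.

If $m>c$, then $\kappa(m,i)\ge c-c/m+c/i\ge c\ge2p-1$. If $m\le c$, then $\lambda(m)=1$. With $\delta=m-i$, we have
$$\kappa(m,i)-(2p-1)=\delta+\frac im\,g_*(m,i)-\gamma(i).$$
When $g_*(m,i)=g(i)$, the right-hand side is at least $\delta(1-g(i)/m)$, which is nonnegative by (20). When $g_*(m,i)=g(m)$, it is at least
$$\delta+\frac im\gamma(m)-\gamma(i)=\delta\left(1-\frac{2p}m+\frac c{m^2}+\frac c{im}\right)\ge\delta\left(1-\frac pm\right)^2\ge0.$$
Thus $\beta+c\ge(2p-1)\sum_jd_j$. ∎

## IX. Input distributions for constant channels

We return to the setting of [3], [4], where the channel matrix is constant and rates are obtained from single-letter input distributions. Theorem 1 gives a lower bound on the number of different input distributions that must be available.

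**Corollary 1.** *Draw a constant channel matrix according to the single-slot law in Section II. For each $\mathsf{snr}$, fix a list of at most $\mathsf{snr}^{\beta/2}$ tuples of independent inputs with $\mathbb EX_j^2\le1$. Then*
$$\limsup_{\mathsf{snr}\to\infty}\frac{\mathbb E\left[\max\sum_{i=1}^KI(X_i;Y_i)\right]}{\frac12\log\mathsf{snr}}\le\mathsf{DoF}(\beta)\le\frac{1+\sqrt{1+2\beta}}2.$$
*Here the mutual informations are evaluated for the realized matrix, the maximum is over the list, and the expectation is over the matrix.*

*Proof:* In the fading channel, feed back in each slot the index of the maximizing tuple. For each feedback sequence, draw random codewords whose symbols follow the indicated input distributions. The gains, inputs, and outputs are then i.i.d. across slots. By the standard random coding argument, treating interference as noise achieves the expected sum rate in the numerator.

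To meet the codeword power constraint, scale the inputs by $1/\sqrt2$, double $\mathsf{snr}$, and replace the vanishing fraction of violating codewords by zero. These changes do not affect the limit, and Theorem 1 applies. ∎

Consequently, any family of single-letter inputs that attains an average of $D>1$ DoF in this sense must contain at least $\mathsf{snr}^{D(D-1)-o(1)}$ different tuples. We do not claim that this exponent is tight for constant channels. The corollary also does not cover general multi-letter codes on a constant channel, because Theorem 2 uses a joint density for the gains of all slots.

## References

[1] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, pp. 3425–3441, 2008.

[2] A. S. Motahari, S. Oveis Gharan, M.-A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, pp. 4799–4810, 2014.

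[3] Y. Wu, S. Shamai (Shitz), and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, vol. 61, no. 1, pp. 256–279, 2015.

[4] D. Stotz and H. Bölcskei, "Characterizing degrees of freedom through additive combinatorics," arXiv:1506.01866, 2015.

[5] J. Thukral and H. Bölcskei, "Interference alignment with limited feedback," arXiv:0905.0374, 2009.

[6] R. T. Krishnamachari and M. K. Varanasi, "Interference alignment under limited feedback for MIMO interference channels," arXiv:0911.5509, 2009.

[7] M. Rezaee and M. Guillaud, "Interference alignment with quantized Grassmannian feedback in the $K$-user constant MIMO interference channel," arXiv:1207.6902, 2012.

[8] A. Gholami Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling a conjecture by Lapidoth, Shamai and Wigger on the collapse of degrees of freedom under finite precision CSIT," arXiv:1403.1541, 2014.

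[9] K. J. Falconer, "Hausdorff dimension and the exceptional set of projections," *Mathematika*, vol. 29, pp. 109–115, 1982.

[10] L. Guth, N. Solomon, and H. Wang, "Incidence estimates for well spaced tubes," *Geom. Funct. Anal.*, vol. 29, pp. 1844–1863, 2019.

[11] B. Nazer, M. Gastpar, S. A. Jafar, and S. Vishwanath, "Ergodic interference alignment," arXiv:0901.4379, 2009.

[12] M. G. Kang and W. Choi, "Ergodic interference alignment with delayed feedback," arXiv:1303.3100, 2013.

[13] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Trans. Inf. Theory*, vol. 56, no. 6, pp. 2699–2713, 2010.

[14] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, no. 3, pp. 457–490, 1983.
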